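\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{main*}{Main Theorem}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of a Network Size Bound for\\
Manifold Classification via Nearest Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-dimensional data are often modeled by a low-dimensional manifold, whose shape governs how many neurons a classifier needs. Yao, Goswami and Chen bounded the size of a ReLU classifier on a $d$-dimensional manifold in terms of its Betti numbers and its reach $\tau$. We give a short proof of their theorem. The two classes are at least $2\tau$ apart, so the nearest-neighbor rule on a net makes no mistakes, and this rule is the sign of a difference of two maxima of affine functions. The resulting network has zero risk and size $O(\tau^{-d})$, whatever the Betti numbers and the ambient dimension. We make the hidden constant explicit, including a dependence on the boundary that we show to be unavoidable.
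\end{abstract}

\section{Introduction}
\label{sec:intro}

Neural networks can approximate every continuous function on a compact set \citep{cybenko}, but worst-case size bounds grow exponentially with the input dimension $D$. For data on a $d$-dimensional manifold, the exponent can be brought down to $d$ \citep{chen}. One may then ask which further features of the manifold determine the size of a classifier.

\citet{yao} answer with two features: the total Betti number $\beta$ of one class and the reach $\tau$ of the manifold. Their main theorem concerns a family of thickened $1$-manifolds. It provides a ReLU classifier that has risk at most $\epsilon$ with probability greater than $1-\delta$, and satisfies
\begin{align}
\text{depth}&=O\Big(\log\beta+d\log\frac1\tau+\log\log\frac1{\tau\delta}\Big),\label{eq:depth}\\
\text{size}&=O\Big(\frac{d^2\beta^2}{\epsilon}+\tau^{-d^2/2}\log^{d/2}\frac1{\tau\delta}+D\tau^{-d}\log\frac1{\tau\delta}\Big).\label{eq:size}
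\end{align}
Their proof recovers the homology of the manifold from a sample and projects the input onto an alpha complex. It maps that complex to a second one, built on a union of balls and solid tori, and finally approximates the indicator function of each ball and torus.

In this paper, we replace these stages by one formula. Choose points that cover the manifold at scale $\tau$, and split them by label into $P_0$ and $P_1$. Then
\begin{equation}
\label{eq:F}
F(x)=\max_{p\in P_1}\big(2\langle p,x\rangle-\|p\|^2\big)-\max_{p\in P_0}\big(2\langle p,x\rangle-\|p\|^2\big)
\end{equation}
equals $\dist(x,P_0)^2-\dist(x,P_1)^2$. Since the reach keeps the classes apart, $F$ exceeds $\tau^2$ on one class and is negative on the other. A network computes $F$ with a bounded number of neurons per point, and a volume comparison counts the points. Theorem~\ref{thm:main} gives the precise form of the following statement.

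\begin{main*}[Informal]
On a compact $d$-dimensional manifold with reach $\tau$ and two classes, some ReLU network of depth at most $d\log_2\frac1\tau+O(1)$ and size $O(\tau^{-d})$ outputs the exact label of every point.
\end{main*}

These bounds imply \eqref{eq:depth} and \eqref{eq:size}, and they do not involve $\beta$, $\epsilon$, $\delta$ or $D$. As in \citet{yao}, the constants depend on $d$ and on the volume. If the manifold is much thinner than its reach, they also depend on its relative thickness. The original statement does not mention this dependence, but Proposition~\ref{prop:thin} shows that no proof can make the constants uniform over such manifolds.

Section~\ref{sec:related} credits the ideas that we use, and Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:main} states the results in the order in which they are proved. The complete proofs are in the Appendix, and they use no result of \citet{yao}.

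\section{Related Works}
\label{sec:related}

\myparagraph{Network size for separated classes.}
The closest work is \citet{yao}, whose numbering we quote from the arXiv version. The first stage of their network, taken from \citet{schonsheck}, already searches for a nearest simplex. Our observation is that a search of this kind determines the label, so that the later stages can be dropped. \citet{li} classify separated sets by approximating a Lipschitz function built from the distances to the two classes. For data on a manifold, they obtain a size exponential in the intrinsic dimension. We also compare two distances, but squared distances to finite sets can be compared exactly, so we need no approximation theorem. \citet{dirksen} use coverings of separated sets to bound the width of random networks that make those sets linearly separable.

\myparagraph{Nearest neighbors and networks.}
The components of our network are known. \citet{gottlieb} observe that a net at the scale of the margin preserves all labels under the nearest-neighbor rule, and they bound its size by packing. \citet{murphy} and \citet{wu} build networks that realize Voronoi classifiers. Cancelling $\|x\|^2$ as in \eqref{eq:F} is the classical lifting of Voronoi diagrams \citep{edelsbrunner}, and computing a maximum by a binary tree of ReLU units is standard \citep{arora}. Our contribution is to show that these tools suffice for the theorem of \citet{yao}.

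\myparagraph{Sampling a manifold.}
Our volume and sampling estimates follow Section~5 of \citet{niyogi}, and we do not use their homology theorem. They treat manifolds without boundary. For manifolds with boundary, it is customary to control the reach of the boundary as well \citep{wang,aamari}. Our Lemma~\ref{lem:volume} appears as Lemma~4.7 of \citet{wang} under an additional condition on tangent projections, so we include a proof.

\section{Preliminaries}
\label{sec:pre}

\myparagraph{Manifolds and reach.}
Throughout, $\M=\M_0\sqcup\M_1\subset\R^D$ is a compact $d$-dimensional manifold with a possibly empty boundary $\partial\M$. The classes $\M_0$ and $\M_1$ are compact and nonempty. This includes the thickened $1$-manifold family, which is generated from $[0,1]\times B^{d-1}$ and $S^1\times B^{d-1}$ by disjoint unions and boundary connected sums. We write $\vol$ for $d$-dimensional Hausdorff measure, $\omega_d$ for the volume of the unit $d$-ball, and $B_s(p)$ for an open ball in $\R^D$.

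\begin{definition}[Reach]
The reach $\tau$ of $\M$ is the infimum of $\dist(z,\M)$ over the points $z\in\R^D$ with more than one nearest point in $\M$. We assume $\tau>0$. The condition number is $1/\tau$.
\end{definition}

\myparagraph{Nets and thickness.}
A set $X\subset\M$ is \emph{$s$-dense} if every point of $\M$ is within distance $s$ of a point of $X$. An \emph{$s$-net} of $X$ is a maximal subset with pairwise distances at least $s$. It is finite, and by maximality every point of $X$ is within distance $s$ of it.

\begin{definition}[Thickness]
For $0<\kappa\le1$, we call $\M$ $\kappa$-thick if its core
\[
C=\{p\in\M:\dist(p,\partial\M)\ge\kappa\tau/8\}
\]
is $\tau/4$-dense. If $\partial\M$ is empty, then $C=\M$.
\end{definition}

This excludes no manifold: \emph{every $\M$ is $\kappa$-thick for some $\kappa$}. Indeed, finitely many balls of radius $\tau/4$ centered at interior points cover $\M$, and their centers have positive distance from $\partial\M$. One can take $\kappa=1$ if the boundary is empty or has reach at least $\tau/8$ (Proposition~\ref{prop:regular}).

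\myparagraph{Problem setup.}
A ReLU network is a composition of hidden layers $x\mapsto\sigma(Wx+b)$ followed by an affine output layer, where $\sigma(t)=\max\{t,0\}$ acts on each coordinate. Its \emph{depth} is the number of hidden layers plus one, and its \emph{size} is the number of hidden neurons. The risk of a network $g$ under a distribution $\mu$ on $\M$ is
\[
R(g)=\int_\M(g-I_{\M_1})^2\,d\mu ,
\]
where $I_{\M_1}$ is the indicator function of $\M_1$. A training set consists of $n$ independent uniform points of $\M$ with their labels. For $0<s\le\tau$, put
\[
v(s)=\omega_d\,s^d\Big(1-\frac{s^2}{4\tau^2}\Big)^{d/2}=\omega_d\,s^d\cos^d\Big(\arcsin\frac{s}{2\tau}\Big).
\]
The sample size condition in \citet{yao}, for a radius $0<r<\tau/2$, reads
\begin{equation}
\label{eq:n}
n>\lambda_1\Big(\log\lambda_2+\log\frac1\delta\Big),\qquad
\lambda_1=\frac{\vol(\M)}{v(r/4)},\quad\lambda_2=\frac{\vol(\M)}{v(r/8)}.
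\end{equation}
Their Theorem~2 is the following assertion. \emph{If $\M$ is in the thickened $1$-manifold family and \eqref{eq:n} holds, then for every $\epsilon>0$ there is a network $g$ satisfying \eqref{eq:depth} and \eqref{eq:size} such that $\Pr(R(g)\le\epsilon)>1-\delta$, for any continuous distribution $\mu$.} The $O$-notation refers to small $\tau$. It absorbs $\vol(\M)$ and factors depending on $d$ and $r/\tau$, so that the right side of \eqref{eq:n} is $O(\tau^{-d}\log\frac1{\tau\delta})$.

\section{Main Results}
\label{sec:main}

The proof has two steps. Section~\ref{sec:network} turns any sufficiently dense finite set into an exact classifier, and Section~\ref{sec:overall} finds a small set of this kind. Section~\ref{sec:boundary} examines the constant and is not needed for the proof.

\subsection{Complexity Arising from a Dense Set}
\label{sec:network}

The midpoint of a shortest segment between the two classes has two nearest points in $\M$. This gives a margin.

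\begin{lemma}[Class Separation]
\label{lem:separation}
$\dist(\M_0,\M_1)\ge2\tau$.
\end{lemma}

\begin{theorem}[Exact Classification]
\label{thm:network}
Let $P\subset\M$ be finite and $3\tau/2$-dense. There is a ReLU network $g:\R^D\to[0,1]$ of depth at most $\log_2|P|+3$ and size at most $12|P|$ such that $g=I_{\M_1}$ on $\M$. Its weights depend only on $\tau$ and the labeled points of $P$.
\end{theorem}

The network is $F/\tau^2$ clipped to $[0,1]$, with $F$ as in \eqref{eq:F}. Both proofs are in Appendix~\ref{app:network}.

Theorem~\ref{thm:network} already replaces everything after the first step of the original proof. That step quotes \citet{niyogi} to conclude that $n=O(\tau^{-d}\log\frac1{\tau\delta})$ samples are $r$-dense with probability greater than $1-\delta$. Take these samples as $P$. The risk is zero, the depth $\log_2n+3$ satisfies \eqref{eq:depth}, and the size $12n$ is within the last term of \eqref{eq:size}. So wherever that first step is valid, the original theorem follows with no reference to $\kappa$. However, the quoted result is for manifolds without boundary, and thickened $1$-manifolds of dimension $d\ge2$ have a boundary. We therefore count the points directly.

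\subsection{Overall Complexity}
\label{sec:overall}

A ball that avoids the boundary contains almost as much of $\M$ as it would if $\M$ were flat.

\begin{lemma}[Local Volume, adapted from Lemma 5.3 in \citet{niyogi}]
\label{lem:volume}
If $p\in\M$ and $0<s\le\min\{\tau,\dist(p,\partial\M)\}$, then $\vol(\M\cap B_s(p))\ge v(s)$.
\end{lemma}

\begin{theorem}[Main Theorem]
\label{thm:main}
Let $\M=\M_0\sqcup\M_1\subset\R^D$ be any compact $d$-dimensional manifold with reach $\tau>0$. Choose $\kappa$ such that $\M$ is $\kappa$-thick, and set
\[
N=\frac{\vol(\M)}{v(\kappa\tau/8)}\le\frac{\vol(\M)}{\omega_d}\Big(\frac{9}{\kappa\tau}\Big)^d .
\]
\begin{enumerate}
\item[(a)] There is a ReLU network $g$ of depth at most $\log_2N+3$ and size at most $12N$ such that $g=I_{\M_1}$ on $\M$. In particular, $R(g)=0$ for every distribution $\mu$ on $\M$.
\item[(b)] If \eqref{eq:n} holds with $0<r<\kappa\tau/2$, then with probability greater than $1-\delta$ such a network can be constructed from the training set and $\tau$ alone.
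\end{enumerate}
\end{theorem}

\noindent\textit{Proof Sketch.}
Apply Theorem~\ref{thm:network} to a $\tau$-net of $\M$ for (a), and to a $\tau$-net of the training set for (b). By Lemma~\ref{lem:volume}, such a net has at most $N$ points. A union bound shows that the training set is dense enough. The details are in Appendix~\ref{app:overall}.

\medskip
Part (a) implies Theorem~2 of \citet{yao} for every manifold in their family. The depth $d\log_2\frac1\tau+O(1)$ satisfies \eqref{eq:depth}, the size $O(\tau^{-d})$ satisfies \eqref{eq:size}, and $R(g)\le\epsilon$ holds with probability one. Part (b) adds that the manifold need not be known. When $\kappa=1$, it allows every radius permitted in \eqref{eq:n}, and $N\le\lambda_1$, so our constant is controlled by the one already hidden in the original bound.

\subsection{Complexity Arising from the Boundary}
\label{sec:boundary}

Under the customary assumption that the boundary is as well conditioned as the manifold, the thickness drops out of Theorem~\ref{thm:main}.

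\begin{proposition}[Regular Boundary]
\label{prop:regular}
If $0<\kappa\le1$ and $\partial\M$ has reach at least $\kappa\tau/8$, then $\M$ is $\kappa$-thick.
\end{proposition}

Without some control of the boundary, a manifold of fixed volume can be arbitrarily long and thin.

\begin{proposition}[Thin Manifolds]
\label{prop:thin}
There is a constant $c>0$ such that for each integer $m\ge2$ the following holds. There are disjoint closed topological discs $\M_0,\M_1\subset\R^2$ whose union has area $4\pi$ and reach in $[c,1/2]$, and on which every ReLU network of size at most $\log_2m$ has risk at least $1/(96\pi)$ under the uniform distribution.
\end{proposition}

These examples belong to the thickened $1$-manifold family and have $\beta=1$ and $d=D=2$. For fixed $\delta$ and fixed $\epsilon<1/(96\pi)$, the expression in \eqref{eq:size} stays bounded as $m\to\infty$. Hence its constant cannot depend on the dimensions and the volume alone. Both propositions are proved in Appendix~\ref{app:boundary}.

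\section{Conclusion}

Positive reach gives a margin between the classes, and a margin allows exact classification from a net. This proves the bound of \citet{yao} without reconstructing the manifold, and it removes the terms $d^2\beta^2/\epsilon$ and $\tau^{-d^2/2}\log^{d/2}\frac1{\tau\delta}$. Topology may still matter for networks much smaller than a net. Showing this by an upper bound would require a construction that does not cover the whole manifold at scale $\tau$.

\appendix
\section{Appendix}

\subsection{Preliminary Results}

Lemma~\ref{lem:separation} and Theorem~\ref{thm:network} need no outside results. Lemma~\ref{lem:volume} uses two standard facts.

\begin{enumerate}
\item[(F1)] \emph{Tangent spaces.} The interior $\M\setminus\partial\M$ is a $C^1$ submanifold of $\R^D$. (For a topological manifold of positive reach this is automatic, by Proposition~1.4 of \citet{lytchak}; see also Proposition~6.1 of \citet{kapovitch}.) If $T_p$ is the linear tangent space at an interior point $p$, then by Theorem~4.18 of \citet{federer},
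\[
\dist(y-p,T_p)\le\frac{\|y-p\|^2}{2\tau}\qquad\text{for all }y\in\M .
\]
\item[(F2)] \emph{Degree modulo $2$.} For a proper $C^1$ map from a $d$-manifold without boundary to an open $d$-ball, the number of preimages has the same parity at all regular values. Points outside the image count as regular values.
\end{enumerate}

\subsection{Classifying from a Dense Set}
\label{app:network}

\begin{proof}[Proof of Lemma~\ref{lem:separation}]
Let $p_0\in\M_0$ and $p_1\in\M_1$ be a closest pair, at distance $2a>0$, and let $z$ be their midpoint. Every $y\in\M_j$ satisfies
\[
\|y-z\|\ge\|y-p_{1-j}\|-\|p_{1-j}-z\|\ge2a-a=a .
\]
So both $p_0$ and $p_1$ are nearest to $z$ in $\M$, and $\tau\le a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:network}]
Let $P_j=P\cap\M_j$. A point $x\in\M_j$ is within $3\tau/2$ of some point of $P$, which lies in $P_j$ by Lemma~\ref{lem:separation}. Thus $P_0$ and $P_1$ are nonempty, and
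\[
\dist(x,P_j)\le3\tau/2,\qquad\dist(x,P_{1-j})\ge2\tau\qquad(x\in\M_j).
\]
Since $2\langle p,x\rangle-\|p\|^2=\|x\|^2-\|x-p\|^2$, the function in \eqref{eq:F} is $F(x)=\dist(x,P_0)^2-\dist(x,P_1)^2$. Therefore $F\ge4\tau^2-\frac94\tau^2>\tau^2$ on $\M_1$ and $F<0$ on $\M_0$. It follows that
\[
g=\sigma(F/\tau^2)-\sigma(F/\tau^2-1)
\]
equals $I_{\M_1}$ on $\M$.

To count neurons, let $k=\lceil\log_2|P|\rceil$, and repeat terms so that each maximum in \eqref{eq:F} has $2^k$ affine entries. The identity
\[
\max\{a,b\}=\sigma(a-b)+\sigma(b)-\sigma(-b)
\]
halves a list in one hidden layer, with three neurons per pair. So $k$ hidden layers with $6(2^k-1)$ neurons in total compute both maxima. One more hidden layer with two neurons gives $g$. The depth is $k+2\le\log_2|P|+3$, and the size is $6\cdot2^k-4\le12|P|$.
\end{proof}

\subsection{Overall Complexity}
\label{app:overall}

\begin{proof}[Proof of Lemma~\ref{lem:volume}]
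Translate so that $p=0$. Let $\Pi$ be the orthogonal projection onto $T_p$, and let $\gamma=(1-s^2/4\tau^2)^{1/2}$. By (F1) and Pythagoras' theorem,
\begin{equation}
\label{eq:projection}
\|\Pi y\|\ge\gamma\|y\|\qquad\text{for }y\in\M\text{ with }\|y\|\le s .
\end{equation}
Let $\Delta=T_p\cap B_{\gamma s}(0)$ and $U=\{y\in\M:\|y\|\le s,\ \Pi y\in\Delta\}$. The map $\Pi:U\to\Delta$ is proper, because $\{y\in\M:\|y\|\le s\}$ is compact. By \eqref{eq:projection}, $U\subset B_s(0)$, so $U$ is an open subset of the interior of $\M$. Also by \eqref{eq:projection}, the only preimage of $0$ is $0$, where the differential is the identity. By (F2), the map is onto. Projections do not increase volume, so $\vol(\M\cap B_s(0))\ge\vol(U)\ge\vol(\Delta)=v(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\rho=\kappa\tau/8$. The stated upper bound on $N$ follows from $(1-\rho^2/4\tau^2)^{1/2}\ge8/9$.

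\myparagraph{Network Construction.}
Let $X\subset\M$ be any $\tau/2$-dense set, and let $P$ be a $\tau$-net of $X$. Then $P$ is $3\tau/2$-dense. The balls $B_{\tau/2}(p)$, $p\in P$, are disjoint. Each contains a ball of radius $\rho$ centered in the core $C$, because $C$ is $\tau/4$-dense. Lemma~\ref{lem:volume} gives $|P|\,v(\rho)\le\vol(\M)$, that is, $|P|\le N$. Theorem~\ref{thm:network} now supplies the network. Taking $X=\M$ proves (a).

\myparagraph{Bounding the Failure Probability.}
For (b), it suffices to show that the training points are $\tau/2$-dense with probability greater than $1-\delta$. Let $Q$ be an $r/4$-net of $C$, and note that $r/4<\rho$. The balls $B_{r/8}(q)$, $q\in Q$, are disjoint, so $|Q|\le\lambda_2$ by Lemma~\ref{lem:volume}. By the same lemma, each ball $B_{r/4}(q)$ has uniform probability at least $1/\lambda_1$. The probability that one of these balls contains no training point is thus at most $\lambda_2e^{-n/\lambda_1}$, which is less than $\delta$ by \eqref{eq:n}. If each contains one, then every point of $\M$ is within $\tau/4+r/4+r/4\le\tau/2$ of a training point.
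\end{proof}

\subsection{The Role of the Boundary}
\label{app:boundary}

The two supplementary propositions use two further facts from \citet{federer}.

\begin{enumerate}
\item[(F3)] (Theorem~4.8.) If $A$ is closed and $\dist(y,A)$ is positive and less than the reach of $A$, then $\dist(\cdot,A)$ is differentiable at $y$. Its gradient is $(y-b)/\|y-b\|$, where $b$ is the point of $A$ nearest to $y$.
\item[(F4)] (Theorem~4.19.) Let $\Phi$ be a $C^1$ bijection of $\R^D$ such that $\Phi$, $\Phi^{-1}$ and the derivative of $\Phi$ are Lipschitz. If $A$ has reach greater than $t>0$, then the reach of $\Phi(A)$ is at least a positive number that depends only on $t$ and the three Lipschitz constants.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
We may assume $\partial\M\ne\emptyset$. Put $\rho=\kappa\tau/8$ and $f=\dist(\cdot,\partial\M)$. Given an interior point $x$, let $y$ maximize
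\[
\psi(y)=\min\{f(y),\rho\}-\tfrac12\|y-x\|
\]
over $\M$. From $\psi(y)\ge\psi(x)>0$ we get $f(y)>0$ and $\|y-x\|<2\rho\le\tau/4$.

Suppose that $f(y)<\rho$. By (F3), $\nabla f(y)$ is the unit vector $(y-b)/\|y-b\|$, where $b\in\partial\M$ is nearest to $y$. By (F1), its component normal to $T_y$ has length at most $f(y)/2\tau\le1/16$. Its tangential component therefore has length greater than $1/2$. Moving $y$ along $\M$ in that direction increases $\psi$, a contradiction.

Hence $y\in C$, and every interior point is within $\tau/4$ of $C$. Since the interior is dense and $C$ is compact, the same holds for every point of $\M$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:thin}]
Let $w=1/(3m)\le1/6$, and define
\[
A_j=[0,6\pi m]\times[j,j+w],\qquad\Phi(t,u)=(t,u+\sin t),\qquad\M_j=\Phi(A_j)\qquad(j=0,1).
\]
The map $\Phi$ preserves area, so $\M$ has area $4\pi$. The two rectangles are convex and at distance $1-w$, so their union has reach $(1-w)/2>1/4$. By (F4), $\tau\ge c$ for an absolute constant $c>0$. By Lemma~\ref{lem:separation}, $\tau\le1/2$.

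We now count linear pieces, in the manner of \citet{telgarsky}. Fix a height $h\in[1/4,3/4]$. For $0\le t\le6\pi m$, the point $(t,h)$ lies in $\M_j$ exactly when $\sin t\in[h-j-w,h-j]$. This range lies in $(0,1)$ for $j=0$ and in $(-1,0)$ for $j=1$. Since sine is $1$-Lipschitz, each of the $6m$ half-periods contains an interval of length at least $w$ on which $(t,h)\in\M$, and the labels of these intervals alternate. Group the half-periods into $2m$ consecutive triples.

Let $g$ have size $s\le\log_2m$. Each of its at most $2^s$ activation patterns holds on a convex set, on which $g$ is affine. So $t\mapsto g(t,h)$ has fewer than $m$ breakpoints, and it is affine on at least $m$ triples. On such a triple it is monotone, so it cannot have error less than $1/2$ at three points with alternating labels. Thus $|g-I_{\M_1}|\ge1/2$ throughout one of the three intervals. Integrating over $t$ and then over $h$ gives
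\[
R(g)\ge\frac1{4\pi}\cdot\frac12\cdot\frac{mw}{4}=\frac1{96\pi}.\qedhere
\]
\end{proof}

\end{document}
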